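# On the Optimal Size of Coresets for Regularized SVM at Every Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a coreset for the soft-margin support vector machine can be in fixed dimension, jointly in the regularization strength and the error. Let there be $n$ points in $\mathbb R^d$ with $d\ge2$, let $\lambda$ be the regularization parameter, and put $k=n/\lambda$. We construct instances on which every $\epsilon$-coreset has size $\Omega(\min\{n,\ k^{(d-1)/(d+1)}\epsilon^{-2d/(d+3)}\})$. We then show that every instance has a coreset of this size, up to less than one logarithmic factor. Both bounds hold for the 1-norm, the 2-norm and the squared 2-norm regularizers. In three dimensions the answer is $\sqrt k/\epsilon$, where Curtin, Im, Moseley, Pruhs and Samadian had bounds of roughly $k^{1/5}$ and $k/\epsilon^2$. The method also gives the optimal joint dependence on $k$ and $\epsilon$ for logistic regression.

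## 1 Introduction

An instance of regularized loss minimization consists of points $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i\in\{-1,1\}$. The cost of a hypothesis $\beta\in\mathbb R^d$ is
$$F(\beta)=\sum_{i=1}^n\ell(-y_i\,\beta\cdot x_i)+\lambda\, r(R\beta),\qquad R=\max_i\|x_i\|_2 .$$
The loss is $\ell(s)=\max(0,1+s)$ for the support vector machine (SVM) and $\ell(s)=\log(1+e^s)$ for logistic regression. The regularizer $r$ is the 1-norm, the 2-norm or the squared 2-norm. We write $k=n/\lambda$ and assume $k\ge1$. The usual choice $\lambda=n^\kappa$ gives $k=n^{1-\kappa}$.

An $\epsilon$-coreset is a weighted subset of the data that reproduces $F(\beta)$ within a factor $1\pm\epsilon$ for every $\beta$. Curtin et al. [9] proved that a uniform sample of $\tilde O(dk/\epsilon^2)$ points is likely to be one, and that a uniform sample needs about $k$ points. For arbitrary coresets they proved a lower bound of about $k^{1/5}$, using an instance in $\mathbb R^3$. We ask how far these bounds can be improved, in both $k$ and $\epsilon$, when the dimension is fixed.

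**Our Results:** For $\epsilon$ below a constant depending on $d$, the worst-case size of a smallest $\epsilon$-coreset is $\min\{n,N^*\}$, up to powers of $\log(k/\epsilon)$. Here $N^*$ is given by the following table.

| Loss | Regularizer | Range | $N^*$ |
|---|---|---|---|
| SVM | any of the three | $d\ge2$ | $k^{\frac{d-1}{d+1}}\,\epsilon^{-\frac{2d}{d+3}}$ |
| logistic | 1-norm or 2-norm | $d\ge3$ | $k^{\frac{d-2}{d}}\,\epsilon^{-\frac{2(d-1)}{d+2}}$ |
| logistic | squared 2-norm | $d\ge3$, $\epsilon\ge k^{-(d+2)/2}$ | $k^{\frac{d-2}{d+2}}\,\epsilon^{-\frac{2d^2}{(d+2)^2}}$ |

The first row is our main result. For example, with $d=3$ and $\lambda=\sqrt n$, the optimal SVM coreset has size $\tilde\Theta(\min\{n,n^{1/4}/\epsilon\})$. The bounds of [9] are roughly $n^{1/10}$ and $n^{1/2}/\epsilon^2$. Squaring the regularizer shrinks coresets for logistic regression, but it does not help for SVM.

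Section 3 proves the upper bound for SVM. Its main step is a low-rank approximation of the matrix of losses whose error decreases at the optimal rate as the average loss decreases. Section 4 transfers this bound to logistic regression. These are existence results, and we make no claim about running time.

Section 5 proves the lower bounds, which lose no logarithmic factors. They also bound the number of bits in any summary of the data, whether or not it is a weighted subset.

**Related Work on Coresets:** Mai, Musco and Rao [18] showed that nearly linear dependence on $k$ is necessary when the dimension may grow with $n$. Alishahi and Phillips [2] and Alishahi, Munteanu, Omlor and Phillips [1] gave dimension-free sampling bounds. The latter obtain nearly tight rates of $k/\epsilon^2$ or $k^2/\epsilon^2$, depending on the loss and the regularizer.

The closest work in fixed dimension concerns *additive* error. Improving on Andoni et al. [3], Li, Lin and Woodruff [16] showed that $\tilde\Theta(\epsilon^{-2d/(d+3)})$ space is necessary and sufficient to estimate the average hinge loss of bounded hypotheses within $\pm\epsilon$. They build on the approximation of zonoids by zonotopes [7, 19]; see also [21]. For relative error, this gives an upper bound of $\tilde O((k/\epsilon)^{2d/(d+3)})$ and a lower bound that does not grow with $k$. For $d\ge3$, that upper bound is no better than uniform sampling as a function of $k$. Mixed relative and additive guarantees like our Theorem 5 were studied for counting points in halfspaces by Har-Peled and Sharir [11].

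We borrow several ideas. Grouping points by position plus gradient comes from Dudley [10] and Bronshteyn and Ivanov [8]. Lemma 7 is in the spirit of economic cap coverings [5], and of the way Arya, Arya, da Fonseca and Mount [4] compare volumes in a convex body and its polar. Its volume estimate uses Klartag's change of variables for the logarithmic Laplace transform [13]. Lemma 11 is a version of partial coloring [17] by a potential function [15, 20]. The lower bound combines the idea of cutting off a small cap, used in [3, 9], with the Fourier method of discrepancy theory [6].

## 2 Preliminaries

Throughout, $0<\epsilon\le1/2$. The constants $c,C$, and those hidden in $O,\Omega,\lesssim,\asymp$, depend only on $d$. The notation $\tilde O$ also hides powers of $\log(k/\epsilon)$. Unmarked norms are Euclidean, and $s_+=\max(s,0)$. For a nonnegative weighting $\mu$ of a finite list, $|\mu|$ is the total weight and $\mu(f)=\sum_x\mu_xf(x)$.

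Let $\ell_i(\beta)=\ell(-y_i\beta\cdot x_i)$. As in [9], an *$\epsilon$-coreset* is a set $I\subseteq\{1,\dots,n\}$ with weights $u_i\ge0$ such that
$$\Big|F(\beta)-\sum_{i\in I}u_i\big(\ell_i(\beta)+\lambda r(R\beta)/n\big)\Big|\le\epsilon F(\beta)\quad\text{for all }\beta .$$
The *loss error* of a weighted subset is $|\sum_{i\le n}\ell_i(\beta)-\sum_{i\in I}u_i\ell_i(\beta)|$.

**Observation 1.** *A subset of total weight $n$ whose loss error is always at most $\epsilon F(\beta)$ is an $\epsilon$-coreset. The loss error of an $\epsilon$-coreset is always at most $2\epsilon F(\beta)$.*

*Proof.* The first claim is immediate. For the second, taking $\beta=0$ gives $|\sum u_i-n|\le\epsilon n$, as noted in [9]. So the regularization terms differ by at most $\epsilon F(\beta)$. ∎

For the upper bounds we replace $x_i$ by $-y_ix_i/R$ and $\beta$ by $R\beta$. The points then lie in the unit ball, and for the uniform weighting $\mu$,
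$$F(\beta)/n=\mu(\ell(\beta\cdot x))+r(\beta)/k .$$
Since the labels have been absorbed, we reuse the letter $y$ and write points as $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$.

Let $Q=[-1,1]^d$. We use three classes of affine functions.

- A function $f$ is *unit* if $\|\nabla f\|_\infty=1$.
- It is *upright* if $f(y,z)=p_f\cdot y-z-b_f$ with $\|p_f\|_\infty\le1$.
- It is *normal* if it is unit and vanishes somewhere in $Q$. Then $|f|\le2d$ on $Q$.

The unit functions fall into $2d$ *orientations*. Each orientation becomes upright after a signed permutation of the coordinates. Every affine function that takes both signs on $Q$ is a positive multiple of a normal function.

We need two standard facts. The first follows by applying John's theorem [12] within the affine hull of $X$.

**Fact 2.** *Every finite $X\subset\mathbb R^d$ can be embedded affinely in $Q$ so that the following holds. Each affine function with $|f|\le1$ on $X$ is represented in the new coordinates by an affine function with $\|\nabla f\|\le d$.*

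**Fact 3** (see [14]). *A log-concave probability density $\pi$ with mean zero and identity covariance satisfies $\pi(\xi)\le Ce^{-c\|\xi\|}$, with constants depending only on the dimension.*

By Chebyshev's inequality, such a density also has $\sup\pi\ge c$.

## 3 Upper Bound for SVM

Put $q=d/(d+3)$.

**Theorem 4.** *Let $d\ge2$. For each of the three regularizers, every SVM instance has an $\epsilon$-coreset of size*
$$O\Big(k^{\frac{d-1}{d+1}}\big(\epsilon^{-2}\log(k/\epsilon)\big)^{q}\Big).$$

We prove a more general statement. The multipliers $m_j$ are needed only in Section 4.

**Theorem 5.** *Let $d\ge2$ and $0<\delta\le1$. Let $\mu$ be a probability weighting of a finite list of points in $Q$. Let $m_1,\dots,m_J$ be functions from the list to $[-1,1]$, and let $V$ be a linear space of functions on the list. Then there is a probability weighting $\nu$ of the same list, supported on*
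$$O\Big(J\,\delta^{-\frac{d-1}{d+1}}\Big(\epsilon^{-2}\log\frac1{\epsilon\delta}\Big)^{q}+\dim V\cdot\log\frac2\delta\Big)$$
*points, that agrees with $\mu$ on $V$ and satisfies*
$$|\mu(m_jf_+)-\nu(m_jf_+)|\le\epsilon\big(\mu(f_+)+\delta\|\nabla f\|_\infty\big)$$
*for every $j$ and every affine $f$.*

*Proof of Theorem 4.* Take $\delta=1/k$, $J=1$ and $m_1=1$, and let $V$ be the affine functions. Put $f(x)=1+\beta\cdot x$. If $\|\beta\|\le1$, then $f\ge0$ on the data and the loss error is zero. Otherwise $\|\nabla f\|_\infty\le\|\beta\|\le r(\beta)$, so the loss error is at most $\epsilon F(\beta)$. Observation 1 finishes the proof. ∎

The rest of this section proves Theorem 5.

### 3.1 Two geometric lemmas

Let $M(h)=\max\{1,h^{-(d-1)/2}\}$. The first lemma says that functions with small average loss are simultaneously small on most of the data.

**Lemma 6.** *Let $\mu$ be a probability weighting of points in $Q$. Let $\mathcal F$ be a family of unit functions with $\mu(f_+)\le\delta$. Then the points $x$ with $\sup_{f\in\mathcal F}f(x)>h$ have total weight $O(\delta M(h)/h)$. If the functions are normal, this weight is $O(\delta h^{-(d+1)/2})$.*

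*Proof.* We may assume that $\mathcal F$ is closed and upright. For each such point $x=(y,z)$, choose $f_x\in\mathcal F$ maximizing $f(x)$, and let $p_x$ be its slope. Cut $[-2,2]^{d-1}$ into $O(M(h))$ cells of diameter at most $\sqrt h$. Group the points by the cell containing $y+p_x$.

Let $x,x'$ be in the same group. Since $f_x(x)\ge f_{x'}(x)$,
$$f_{x'}(x')-f_x(x')\le(p_{x'}-p_x)\cdot(y'-y)\le\tfrac14\|(y'+p_{x'})-(y+p_x)\|^2\le h/4 .$$
Thus $f_x\ge3h/4$ on the whole group, and the group has weight at most $4\delta/(3h)$. For normal functions there are no such points when $h>2d$, which gives the last claim. ∎

Call a pair $(x,f)$ *positive* if $f(x)>0$. A *rectangle* is the product of a set of points and a set of functions.

**Lemma 7.** *Let $X\subset Q$ be finite, and let $\mathcal F$ be a family of upright functions with $f\le h$ on $X$, where $h>0$. Then the positive pairs can be covered by $O(M(h))$ pairwise disjoint rectangles $X_i\times\mathcal F_i$, on each of which $|f(x)|\lesssim h$. Moreover, for all probability weightings $\mu$ of $X$ and $\omega$ of $\mathcal F$,*
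$$\sum_i\big(\mu(X_i)\,\omega(\mathcal F_i)\big)^{1/4}\lesssim M(h)^{1/2}.$$

*Proof.* Discard all points and functions that occur in no positive pair. If $h>1$, what remains is a single suitable rectangle. So assume $h\le1$.

*Step 1: a symmetric formulation.* Let $B=[-2,2]^{d-1}$ and define
$$\phi(y)=\sup_{f\in\mathcal F}(p_f\cdot y-b_f),\qquad \phi^*(p)=\max_{y\in B}(p\cdot y-\phi(y)),$$
$$\Gamma(y,p)=\phi(y)+\phi^*(p)-p\cdot y .$$
Note that $\phi^*(p_f)\le b_f$. On $B\times B$, the function $\Gamma$ is nonnegative, $O(1)$-Lipschitz, and convex in each argument. For each value of either argument, it vanishes at some value of the other. These properties are symmetric in $y$ and $p$.

For $x=(y,z)\in X$ and $f\in\mathcal F$ we have
$$f(x)=-\Gamma(y,p_f)+(\phi(y)-z)+(\phi^*(p_f)-b_f).$$
The two bracketed terms are at most $h$ and $0$, respectively. For a positive pair they therefore lie in $(0,h]$ and $(-h,0]$, and $\Gamma(y,p_f)\le h$. Every remaining point and function occurs in a positive pair. Hence all pairs satisfy
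$$|f(x)|\le\Gamma(y,p_f)+h.\tag{1}$$

*Step 2: local ellipsoids.* For $y\in\mathbb R^{d-1}$, consider the log-concave density on $B$ proportional to $\exp((p\cdot y-\phi^*(p))/h)$. Let $\bar p(y)$ be its mean and $\Sigma_y$ its covariance. For $y\in B$, this density equals its maximum value times $e^{-\Gamma(y,p)/h}$. So Fact 3 gives
$$\|\Sigma_y^{-1/2}(p-\bar p(y))\|\lesssim1+\Gamma(y,p)/h\qquad(y,p\in B).\tag{2}$$

Define $\mathcal E_\theta(y)=\{y+w:\|\Sigma_y^{1/2}w\|\le\theta h\}$. We claim that for a small enough constant $\theta$, every $y\in[-1,1]^{d-1}$ and $y'=y+w\in\mathcal E_\theta(y)$ satisfy:

- (a) $y'\in B$;
- (b) $\frac12\Sigma_y\preceq\Sigma_{y'}\preceq2\Sigma_y$;
- (c) $h+\Gamma(y',p)\asymp h+\Gamma(y,p)$ for all $p\in B$.

For (a), let $p_0$ be a zero of $\Gamma(y,\cdot)$. For each coordinate vector $e_i$, one of $p_0\pm he_i$ lies in $B$, and there $\Gamma(y,\cdot)\lesssim h$. By (2), $\|h\Sigma_y^{-1/2}e_i\|\lesssim1$. Hence $\|w\|\lesssim\theta$.

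For (b), use the coordinates $\xi=\Sigma_y^{-1/2}(p-\bar p(y))$. Passing from $y$ to $y'$ multiplies the density by $e^{\xi\cdot w'}$ with $\|w'\|\le\theta$, and renormalizes it. By Fact 3, the moments of order at most two change by $O(\theta)$.

For (c), let $p,p'\in B$. By the definition of $\Gamma$ and by (2),
$$\begin{aligned}|\Gamma(y',p)-\Gamma(y,p)-\Gamma(y',p')+\Gamma(y,p')|&=|(p'-p)\cdot w|\\&\le\tfrac12\big(h+\Gamma(y,p)+\Gamma(y,p')\big).\end{aligned}$$
Taking $p'$ to be a zero of $\Gamma(y',\cdot)$ gives the upper bound in (c). Taking $p'=p_0$ gives the lower bound.

*Step 3: packing.* Choose a maximal set of centers $y_i\in[-1,1]^{d-1}$ whose ellipsoids $\mathcal E_{\theta/3}(y_i)$ are disjoint. If $\mathcal E_{\theta/3}(y)$ meets $\mathcal E_{\theta/3}(y_i)$, then $\Sigma_{y_i}\preceq4\Sigma_y$ by (b), and so $y\in\mathcal E_\theta(y_i)$. Thus the ellipsoids $\mathcal E_\theta(y_i)$ cover $[-1,1]^{d-1}$. Partition $X$ into sets $Y_i$ accordingly.

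Put $a_i=(\det\Sigma_{y_i})^{1/2}$. The $i$th packing ellipsoid has volume $\asymp h^{d-1}/a_i$. The map $\bar p$ has derivative $\Sigma_y/h$, which is positive definite, so $\bar p$ is injective. By (b), it maps the $i$th packing ellipsoid to a subset of $B$ of volume $\asymp a_i$. Therefore
$$\sum_ia_i\lesssim1,\qquad\sum_ih^{d-1}/a_i\lesssim1.\tag{3}$$
By Cauchy–Schwarz there are $O(M(h))$ centers.

Repeat Steps 2 and 3 with $y$ and $p$ exchanged. This gives centers $p_j$, numbers $a'_j$ satisfying (3), and a partition of $\mathcal F$ into sets $\mathcal G_j$.

Write $i\sim j$ if $Y_i\times\mathcal G_j$ contains a positive pair. By (c) and its mirror image, $\Gamma\lesssim h$ on the product of the two covering ellipsoids whenever $i\sim j$. By (1), $|f(x)|\lesssim h$ on $Y_i\times\mathcal G_j$.

For fixed $j$, the packing ellipsoids with $i\sim j$ all lie in $\{y\in B:\Gamma(y,p_j)\le Ch\}$. By the mirror image of (2), this set has volume $O(a'_j)$. Hence
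$$\sum_{i:\,i\sim j}h^{d-1}/a_i\lesssim a'_j,\tag{4}$$
and the same holds with the two sides exchanged.

*Step 4: the rectangles.* Assign each block $Y_i\times\mathcal G_j$ with $i\sim j$ to $i$ if $a_i\ge a'_j$, and to $j$ otherwise. The blocks assigned to one index form a rectangle. These $O(M(h))$ rectangles are disjoint and cover the positive pairs.

Let $\omega_i$ be the weight of the functions in the rectangle of $i$. By (4),
$$\sum_i\frac{\omega_i}{a_i^2}\le\sum_j\frac{\omega(\mathcal G_j)}{a'_j}\sum_{i:\,i\sim j}\frac1{a_i}\lesssim h^{-(d-1)} .$$
Hölder's inequality and (3) now give
$$\sum_i(\mu(Y_i)\omega_i)^{1/4}\le\Big(\sum_i\mu(Y_i)\Big)^{1/4}\Big(\sum_i\frac{\omega_i}{a_i^2}\Big)^{1/4}\Big(\sum_ia_i\Big)^{1/2}\lesssim M(h)^{1/2}.$$
The rectangles of the indices $j$ are handled symmetrically. ∎

### 3.2 Low-rank approximation of the loss matrix

Let $\mu$ weight a finite list of points, and let $\omega$ weight a finite list of affine functions. Put
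$$\Phi=\sum_{x,f}\mu_x\omega_ff_+(x),\qquad\rho=|\mu||\omega| .$$
Let $A$ be the least number such that, for every real $t>0$, some matrix $T$ of rank at most $t$ satisfies
$$\sum_{x,f}\mu_x\omega_f\big(f_+(x)-T_{f,x}\big)^2\le A\,t^{-3/d}.$$

Suppose that disjoint rectangles cover the positive pairs, and let $A_i$ be the value of $A$ for the $i$th rectangle. Then
$$A^q\le\sum_iA_i^q.\tag{5}$$
To see this, allot rank $tA_i^q/\sum_jA_j^q$ to rectangle $i$ and add the approximations. The squared errors add because the rectangles are disjoint. Since $1-3q/d=q$, their sum is at most $t^{-3/d}(\sum_iA_i^q)^{1/q}$.

Let $H(\gamma)$ denote the following statement:

> Whenever $|f(x)|\le1$ for all pairs, $A\lesssim\Phi^\gamma\rho^{1-\gamma}$.

The case $\gamma=0$ corresponds to additive error. We raise $\gamma$ in finitely many steps, using the next lemma.

**Lemma 8.** *Assume $H(\gamma)$, where $0\le\gamma\le1-1/d$. If the points lie in $Q$, the functions are normal, and $f(x)\le h$ for all pairs, then*
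$$A\lesssim h^{1+1/d-\gamma}\,\Phi^\gamma\rho^{1-\gamma}.$$

*Proof.* We may assume $h\le2d$. By (5) we may assume that the functions are upright, and by homogeneity that $|\mu|=|\omega|=1$.

Take the rectangles of Lemma 7, with parameters $A_i,\Phi_i,\rho_i$. Applying $H(\gamma)$ to the functions $f/(Ch)$ gives $A_i\lesssim h^{2-\gamma}\Phi_i^\gamma\rho_i^{1-\gamma}$. The numbers $\gamma q$, $(1-1/d-\gamma)q$ and $4q/d$ are nonnegative and sum to one. So (5) and Hölder's inequality give
$$A\lesssim h^{2-\gamma}\Big(\sum_i\Phi_i\Big)^{\gamma}\Big(\sum_i\rho_i\Big)^{1-1/d-\gamma}\Big(\sum_i\rho_i^{1/4}\Big)^{4/d}.$$
Here $\sum\Phi_i=\Phi$ and $\sum\rho_i\le1$. By Lemma 7, the last factor is $O(h^{-(d-1)/d})$. ∎

**Lemma 9.** *$H(1-1/d)$ holds.*

*Proof.* Let $\alpha=1/(d(d+1))$. We prove $H(0)$, and then that $H(\gamma)$ implies $H(\gamma+\alpha)$ for $\gamma\le1-1/d$. The lemma follows after $d^2-1$ steps. In both parts we may assume $|\mu|=|\omega|=1$. By Fact 2 we may also assume that the points lie in $Q$ and that $\|\nabla f\|\le d$.

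*The base case.* Let $v(x)=\sum_f\omega_f\mathbf 1[f(x)>0]\,\nabla f$. Say that $f$ *separates* $x$ and $x'$ if it is positive at exactly one of them. Then
$$(v(x)-v(x'))\cdot(x-x')=\sum_{f\text{ separating }x,x'}\omega_f|f(x)-f(x')|\ge0.\tag{6}$$
For $\eta\le1$, split the points into $O(\eta^{-d})$ groups on which $x+v(x)$ has diameter at most $\eta$. Let $x,x'$ be in one group. Expanding $\|(x-x')+(v(x)-v(x'))\|^2\le\eta^2$ shows that $\|x-x'\|\le\eta$ and that the sum in (6) is at most $\eta^2$.

Choose a representative $x'$ in each group, and set $T_{f,x}=f(x)\mathbf 1[f(x')>0]$. This matrix has rank at most $d+1$ per group. It is wrong only when $f$ separates $x$ and $x'$, and then by at most $|f(x)-f(x')|\le d\eta$. Its weighted squared error is thus at most $d\eta^3$. Take $\eta\asymp t^{-1/d}$ for large $t$, and $T=0$ for bounded $t$. This proves $H(0)$.

*The inductive step.* The functions that do not change sign on $Q$ form a matrix of rank at most $d+1$ and weighted squared norm at most $\Phi$. For them, $A\lesssim\Phi\le\Phi^{\gamma+\alpha}$.

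Write each other function as $c_f\tilde f$, with $\tilde f$ normal and $c_f\le d$. Replace it by $\tilde f$ with weight $c_f^2\omega_f$. This leaves $A$ unchanged and increases $|\omega|$ and $\Phi$ by at most constant factors.

For $\delta=1,\frac12,\frac14,\dots$, consider the class of functions with $d\delta<\mu(f_+)\le2d\delta$. Its weight satisfies
$$\omega_\delta\lesssim\min\{1,\Phi/\delta\}\le(\Phi/\delta)^{\gamma+\alpha}.$$
Let $h_0=\delta^{2/(d+1)}$. Assign each point $x$ to the least $h\in\{h_0,2h_0,4h_0,\dots\}$ such that $f(x)\le h$ for all $f$ in the class. Only $O(\log(2/\delta))$ values of $h$ occur, all at most $4d$. By Lemma 6, the points assigned to $h$ have weight $O(\delta h^{-(d+1)/2})$; for $h=h_0$ this is trivial.

Lemma 8, applied to the resulting rectangle, gives
$$A_{\delta,h}\lesssim\omega_\delta\,h^{1+1/d-\gamma}\,\delta^\gamma\big(\delta h^{-(d+1)/2}\big)^{1-\gamma}.$$
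The right side is a power of $h$, so it is largest at an endpoint. At $h=h_0$ it is at most $\omega_\delta\delta^\gamma h_0^{2/d}=\omega_\delta\delta^{\gamma+4\alpha}$. At $h=4d$ it is $O(\omega_\delta\delta)$. Since $\gamma+2\alpha\le1$, in both cases
$$A_{\delta,h}\lesssim\omega_\delta\,\delta^{\gamma+2\alpha}\lesssim\Phi^{\gamma+\alpha}\delta^\alpha .$$
The series $\sum_\delta\delta^{\alpha q}\log(2/\delta)$ converges. Hence (5) gives $A\lesssim\Phi^{\gamma+\alpha}$. ∎

Combining Lemmas 8 and 9 gives the estimate we need.

**Corollary 10.** *If the points lie in $Q$, the functions are normal, and $f(x)\le h$ for all pairs, then $A\lesssim h^{2/d}\,\Phi^{1-1/d}\rho^{1/d}$.*

### 3.3 Removing points

**Lemma 11.** *Let $a_1,\dots,a_P\in\mathbb R^s$, let $E>0$, and let $W$ be a subspace of dimension at most $s/8$. Suppose that for every probability vector $\omega$ there is a subspace $U$ of dimension at most $s/8$ with $\sum_l\omega_l\operatorname{dist}(a_l,U)^2\le E$. Then some $\chi\in[-1,1]^s\cap W^\perp$ has at least $s/4$ coordinates equal to $-1$ and satisfies $|a_l\cdot\chi|\le4\sqrt{E\log(2P)}$ for all $l$.*

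*Proof.* Put $\tau=\sqrt{\log(2P)/E}$. Let $\chi$ minimize
$$\Psi(\chi)=\log\sum_l2\cosh(\tau a_l\cdot\chi)-3\tau^2E\|\chi\|^2/s$$
over $[-1,1]^s\cap W^\perp$. The inequality $\Psi(\chi)\le\Psi(0)$ gives $\tau|a_l\cdot\chi|\le4\log(2P)$, which is the required bound.

Suppose that more than $s/2$ coordinates of $\chi$ lie in $(-1,1)$. Take $\omega_l$ proportional to $\cosh(\tau a_l\cdot\chi)$, and let $U$ be the corresponding subspace. The vectors supported on these coordinates and orthogonal to $U$ and $W$ form a space of dimension at least $s/4$. Averaging over an orthonormal basis of this space, we find a unit vector $v$ in it with $\sum_l\omega_l(a_l\cdot v)^2\le4E/s$.

The second derivative of $\Psi$ along $v$ is then at most $(4-6)\tau^2E/s<0$. This contradicts minimality. So at least $s/2$ coordinates are $\pm1$, and one of $\chi$ and $-\chi$ works. ∎

*Proof of Theorem 5.* Add the constant function $1$ to the multipliers. Enlarge $V$ to contain all products of a multiplier and an affine function. This adds $O(J)$ dimensions, and it handles exactly every $f$ that does not change sign on $Q$.

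Let $\mathcal F$ be an $\epsilon\delta$-net of the normal functions in the supremum norm on $Q$, of size $(\epsilon\delta)^{-O(1)}$. Put $L_f=\mu(f_+)+\delta$. It suffices to achieve error $O(\epsilon L_f)$ for all $f\in\mathcal F$. The bound then extends to all normal functions and their multiples, and we can rescale $\epsilon$. Split $\mathcal F$ into classes $L\le L_f<2L$, for $L=\delta,2\delta,4\delta,\dots$.

*Layers.* Let $S=\delta^{-(d-1)/(d+1)}$ and $\sigma(x)=\max_ff(x)/L_f$. By Lemma 6,
$$\mu\{\sigma>t\}\lesssim\sum_LL(tL)^{-(d+1)/2}\lesssim(S/t)^{(d+1)/2}.$$
Put $x$ in layer $i$ if $i\ge0$ is the least integer with $\sigma(x)\le2^iS$. There are $O(\log(2/\delta))$ layers, and layer $i$ has weight $\mu_i\lesssim2^{-i(d+1)/2}$. We thin each layer separately.

*One step.* Suppose that the current weighting $w$ of layer $i$ has total weight $\mu_i$, has $N\ge16\dim V$ support points, and satisfies $w(f_+)\le2L_f$ for all $f\in\mathcal F$. Its $s=\lceil N/2\rceil$ lightest support points each have weight at most $2\mu_i/N$. On these points define
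$$a_{j,f}=\big(w_xm_j(x)f_+(x)/L_f\big)_x,\qquad W=\{(w_xv(x))_x:v\in V\}.$$

We check the hypothesis of Lemma 11. Fix a probability weighting of the pairs $(j,f)$, with marginal $\omega$ on $\mathcal F$. Weight the points by $w$ and the functions by $\omega_f/L_f^2$. For the class $L$, Corollary 10 applies with $h=2^{i+1}SL$, $\Phi\le2/L$ and $\rho\le\mu_i/L^2$. It gives
$$A_L\lesssim(2^iS)^{2/d}\mu_i^{1/d}L^{-(d-1)/d}.$$
Summing over $L$ with (5) yields $A\lesssim2^{2i/d}\mu_i^{1/d}S^{1/q}$.

Take the corresponding matrix $T$ of rank at most $s/(8J)$. Let $U$ be the span of the vectors $(w_xm_j(x)T_{f,x})_x$, so that $\dim U\le s/8$. The hypothesis of Lemma 11 then holds with
$$E\lesssim\frac{\mu_i}{N}\cdot2^{2i/d}\mu_i^{1/d}S^{1/q}\cdot\Big(\frac JN\Big)^{3/d}\lesssim J^{3/d}\Big(\frac{2^{-i/2}S}{N}\Big)^{1/q}.$$
The last step uses $\frac{(d+1)^2-4}{2d}=\frac{d-1}{2q}\ge\frac1{2q}$.

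Replace $w_x$ by $w_x(1+\chi_x)$ on the light points. This removes at least $N/8$ points and preserves $w(v)$ for all $v\in V$. It changes each $w(m_jf_+)$ by at most $4L_f\sqrt{E\Lambda}$, where $\Lambda=\log(2J|\mathcal F|)$.

*Iteration.* Let $N_0=C_0SJ^{1-q}(\Lambda/\epsilon^2)^q$ for a large constant $C_0$. The change in one step is then
$$O\Big(\epsilon L_f\Big(\frac{2^{-i/2}N_0}{C_0N}\Big)^{1/(2q)}\Big).$$
Repeat the step as long as $N\ge\max\{2^{-i/4}N_0,\ 16\dim V\}$. Since $N$ decreases geometrically, the changes in layer $i$ sum to at most $2^{-i/8}\epsilon L_f$. In particular, the condition $w(f_+)\le2L_f$ holds throughout.

Summed over all layers, the error is $O(\epsilon L_f)$ and the number of points is $O(N_0+\dim V\cdot\log(2/\delta))$. The stated size follows because $\Lambda\lesssim J\log\frac1{\epsilon\delta}$ and $\log(2/\delta)\lesssim S$. ∎

## 4 Upper Bound for Logistic Regression

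The logistic loss depends analytically on the length of a data point, and this lets us remove one dimension. Put $D=d-1$. In this section the results of Section 3 are applied in dimension $D$.

**Theorem 12.** *In the ranges given in the table, every logistic regression instance has an $\epsilon$-coreset of size $\tilde O(N^*)$.*

*Proof.* Considering $\|\beta\|\le1$ and $\|\beta\|>1$ separately shows that $F(\beta)\gtrsim n(1+\|\beta\|)/k$. We split the data into $\tilde O(1)$ pieces. We thin each piece so that its total weight is preserved and its loss error is $\tilde O(\epsilon)F(\beta)$. Rescaling $\epsilon$ then gives a coreset.

Let $\Lambda=12+\lceil\log(k/\epsilon)\rceil$. An error of $\tilde O(e^{-\Lambda})$ per point is acceptable.

*Shells.* Since $\ell$ is 1-Lipschitz, the points with $\|x\|_\infty\le\epsilon/k$ can be replaced by one of them. Split the other points by the index and sign of a largest coordinate, and by ranges $a_0\le\|x\|_\infty\le(1+1/\Lambda)a_0$. This gives $O(\Lambda^2)$ *shells*.

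Within a shell, up to a permutation of coordinates, $x=a\,a_0(\hat x,\pm1)$ with $a\in[1,1+1/\Lambda]$ and $\hat x\in[-1,1]^D$. The loss of $x$ is $\ell(af(\hat x))$, where $f$ is affine and $\|\nabla f\|_\infty\le\|\beta\|$.

*Interpolation in $a$.* Let $a_1,\dots,a_\Lambda$ be the Chebyshev nodes of $[1,1+1/\Lambda]$. Their Lagrange polynomials satisfy $|P_j|\le2$ on this interval. For real $s$ we have $\ell(as)=as_++\log(1+e^{-a|s|})$. The last term is analytic on the complex disc $|a-1|\le1/2$, and it is bounded there uniformly in $s$. The interpolation remainder formula and Cauchy's estimates give
$$\Big|\ell(as)-\sum_jP_j(a)\ell(a_js)\Big|\lesssim(4/\Lambda)^\Lambda\le e^{-\Lambda}.\tag{7}$$

We use two more properties of $\ell$. First, $\ell(a_js)\le3\ell(as)+e^{-\Lambda}$. This follows from $0\le\ell'\le\ell$ when $|s|\le\Lambda$, and it is immediate otherwise. Second, $\ell(s)=\mathbb E(s+Z)_+$ for a standard logistic random variable $Z$.

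Let $X'$ be a subset of a shell. Apply Theorem 5 to its points $\hat x$, with multipliers $P_j(a)/2$. Average the resulting guarantee over the functions $a_jf+Z$, and use (7). The loss error on $X'$ is then
$$\tilde O(\epsilon)\big(F(\beta)+|X'|\,\delta\|\nabla f\|_\infty\big).\tag{8}$$
For the 1-norm and the 2-norm, let $X'$ be the whole shell, and take $\delta=1/k$ and $V=\{0\}$. This proves the second row of the table.

*The squared 2-norm.* Fix $\delta\in[1/k,1]$ and put $t^*=\delta k$. Let $X$ be the part of a shell not yet processed, with uniform probability weighting $\mu$. Let $\mathcal F$ be the unit functions with $\mu(f_+)\le\delta$. By Lemma 6, there is a set $X'\subseteq X$ with $|X'|\ge|X|/2$ on which every function in $\mathcal F$ is at most $h=C\delta^{2/(D+1)}$.

We thin $X'$ as described below and repeat on $X\setminus X'$. After $O(\Lambda)$ rounds, at most $\epsilon n/k$ points remain, and these can be replaced by one of them.

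Write $f=t\tilde f$, where $t=\|\nabla f\|_\infty$. The bound (8) is already $\tilde O(\epsilon)F(\beta)$ in three cases:

- $t=0$;
- $t\ge t^*$, because then $\delta t\le\|\beta\|^2/k$;
- $\tilde f\notin\mathcal F$, because then $\delta t\le\mu(f_+)\le\mu(\ell(af))$.

For the remaining $f$, we choose $V$ so that every function $P_j(a)\ell(a_jf)$ is within $O(e^{-\Lambda})$ of $V$ on $X'$. By (7), this suffices.

We first define a collection of *cells*. For $t\le1$, cut the cube into $O(1)$ cells on which $f$ varies by at most $1/2$.

For each orientation and each dyadic range $\tau/2<t\le\tau$ with $2\le\tau\le2t^*$, apply Lemma 7 to the functions $\tilde f+2\Lambda/\tau$, with height $h'=h+2\Lambda/\tau$. Outside the rectangles $f\le-\Lambda$, so $\ell(a_jf)\le e^{-\Lambda}$. Inside a rectangle, $|f|\lesssim\tau h'$. By Fact 2, the points of the rectangle split into $O((\tau h')^D)$ cells on which each of its functions $f$ varies by at most $1/2$. The number of cells for this range is
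$$O\big(M(h')(\tau h')^D\big)=\tilde O\big(\delta\tau^D+\tau^{(D-1)/2}\big).$$

Let $V$ be spanned by the products of a cell indicator, a function $P_j(a)$, and a polynomial in $\hat x$ of degree at most $\Lambda$. The function $\ell''$ is analytic and bounded on the strip $|\operatorname{Im}s|\le3$. So on any interval of length one, $\ell$ is within $O(e^{-\Lambda})$ of a polynomial of degree $\Lambda$. For a fixed function, the rectangles containing it have disjoint point sets. Hence $V$ has the required property.

The total size is
$$\tilde O\Big(\delta^{-\frac{D-1}{D+1}}\epsilon^{-\frac{2D}{D+3}}+\delta(t^*)^D+(t^*)^{\frac{D-1}2}\Big).$$
Put $g=\epsilon^{-2/(D+3)}$, which is at most $k$ by assumption, and put $G=(k/g)^{1/(D+3)}$. Choose $\delta=G^{-(D+1)}$, so that $t^*=gG^2$. Each of the three terms is then at most $G^{D-1}g^D=N^*$. ∎

## 5 Lower Bound on Coreset Size

**Theorem 13.** *For each $d$ there is an $\epsilon_0>0$ with the following property. For each row of the table, and all $n$, $k\ge1$ and $\epsilon\le\epsilon_0$ in its range, there is an instance with $n$ points on which every $\epsilon$-coreset has size $\Omega(\min\{n,N^*\})$.*

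The instance consists of many small sheared grids placed along a paraboloid. The regularizer limits the number of grids, and the accuracy limits their resolution.

Let $D=d$ for SVM and $D=d-1$ for logistic regression. Let $G,g\ge1$ be integers. Put $\psi(s)=s_+$ for SVM and $\psi(s)=\ell(gs)/g$ for logistic regression. Write the points of the grid $\{1/g,2/g,\dots,1\}^D$ as $v=(\xi,\zeta)$, where $\zeta$ is the last coordinate.

**Lemma 14.** *There is a constant $B_0$ with the following property. For every real vector $(c_v)$ indexed by the grid, there are $p\in[-1,1]^{D-1}$ and $|b|\le B_0$ such that*
$$\Big|\sum_vc_v\,\psi(p\cdot\xi-\zeta-b)\Big|\gtrsim g^{-3/2}\|c\|.$$

*Proof.* Let $\eta=1/(10g)$ and $\varphi(s)=\psi(s+\eta)-2\psi(s)+\psi(s-\eta)$. For SVM, the Fourier transform of $\varphi$ is $4\sin^2(\eta\tau/2)/\tau^2$. For logistic regression it has the additional factor $(\pi\tau/g)/\sinh(\pi\tau/g)$. In both cases $|\hat\varphi(\tau)|\asymp g^{-2}$ on $[\pi g,3\pi g]$, and $|\varphi(s)|\lesssim e^{-g|s|}$.

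Put $K(p,b)=\sum_vc_v\varphi(p\cdot\xi-\zeta-b)$ and $\hat c(\theta)=\sum_vc_ve^{i\theta\cdot v}$. By Plancherel's theorem in $b$,
$$\int_{[-1,1]^{D-1}}\int_{\mathbb R}K^2\,db\,dp\gtrsim g^{-4}\int_{[-1,1]^{D-1}}\int_{\pi g}^{3\pi g}|\hat c(\tau p,-\tau)|^2\,d\tau\,dp .$$
The map $(p,\tau)\mapsto(\tau p,-\tau)$ has Jacobian $O(g^{D-1})$. Its image contains the cube $[-\pi g,\pi g]^{D-1}\times[-3\pi g,-\pi g]$. This cube is a full period of $\hat c$, so the integral of $|\hat c|^2$ over it is $(2\pi g)^D\|c\|^2$. Hence $\iint K^2\gtrsim g^{-3}\|c\|^2$.

Since $|p\cdot\xi-\zeta|\le D$, the range $|b|>B_0-1$ contributes $O(g^D\|c\|^2e^{-2g(B_0-1-D)})$. For a large constant $B_0$, this is at most half of the lower bound. So $|K(p,b)|\gtrsim g^{-3/2}\|c\|$ for some $p$ and some $|b|\le B_0-1$. One of the offsets $b-\eta$, $b$, $b+\eta$ then satisfies the lemma. ∎

Let $B_1$ be a sufficiently large constant. For each $w\in\{B_1,2B_1,\dots,GB_1\}^{D-1}$, *cluster* $w$ consists of the *sites*
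$$y=\frac{w+\xi}{G},\qquad z=\frac{\|w\|^2/2+w\cdot\xi+\zeta}{G^2},$$
one for each grid point $(\xi,\zeta)$. There are $N=G^{D-1}g^D$ sites, all of norm $O(1)$.

The *test functions* are
$$f_{w,p,b}(y,z)=(w+p)\cdot(Gy-w)+\|w\|^2/2-G^2z-b,$$
where $\|p\|_\infty\le1$ and $|b|\le B_0$. Their coefficients are $O(G^2)$. At the site $(\xi,\zeta)$ of cluster $w+\Delta$, substitution gives
$$f_{w,p,b}=p\cdot\xi-\zeta-b+\Delta\cdot(p-\xi)-\|\Delta\|^2/2.\tag{9}$$
For $\Delta\ne0$ this is at most $-\|\Delta\|^2/4$, because $\|\Delta\|\ge B_1$.

**Lemma 15.**

*(i) If $\mu$ gives each site weight at most $8/N$, then $\mu(\psi(f))\lesssim G^{-(D-1)}$ for every test function $f$.*

*(ii) Let $c$ be a real vector indexed by the sites, with at least $N/8$ entries of absolute value at least $1/(2N)$. Then some test function $f$ satisfies*
$$\Big|\sum_xc_x\psi(f(x))\Big|\gtrsim G^{-(D-1)}g^{-(D+3)/2}.$$

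*Proof.* By (9), $\psi(f_{w,p,b})$ is $O(1)$ on cluster $w$. It is at most $e^{-g\|\Delta\|^2/4}$ on any other cluster $w+\Delta$. This proves (i).

For (ii), choose the cluster $w$ on which the restriction $c^w$ has the largest Euclidean norm. Some cluster contains at least $g^D/8$ of the large entries, so $\|c^w\|\gtrsim g^{D/2}/N$. By Lemma 14 and (9), cluster $w$ contributes $\Omega(g^{-3/2}\|c^w\|)$ in absolute value for some $f_{w,p,b}$. By Cauchy–Schwarz, the other clusters together contribute at most
$$g^{D/2}\|c^w\|\sum_{\Delta\ne0}e^{-g\|\Delta\|^2/4}.$$
For large $B_1$, this is at most half of the contribution of cluster $w$. ∎

Suppose that $N\le n$. Spread $n$ points over the sites as evenly as possible, and label them all $+1$. Each site then holds a fraction between $1/(2N)$ and $2/N$ of the data.

A weighted subset of size at most $N/2$ misses at least half of the sites. So Lemma 15(ii) applies to the difference between the weights of the data and the weights of the subset, divided by $n$. It remains to realize the test functions as hypotheses.

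### 5.1 SVM

Represent the site $(y,z)$ by the data point $x=(y,z+B_2)$. For a large constant $B_2$, every test function has $f(0,-B_2)\asymp G^2$. Thus
$$f(y,z)=f(0,-B_2)\,(1-\beta\cdot x)$$
for some $\beta$ with $\|\beta\|\lesssim1$. The loss of $x$ at $\beta$ is $\psi(f(y,z))/f(0,-B_2)$.

Since $R\lesssim1$, Lemma 15(i) gives $F(\beta)/n\lesssim G^{-(D+1)}+1/k$. By Lemma 15(ii), some such $\beta$ has loss error $\Omega(nG^{-(D+1)}g^{-(D+3)/2})$. If $G^{D+1}\le k$, this loss error is
$$\Omega\big(g^{-(D+3)/2}\big)\,F(\beta).\tag{10}$$

Take $g=\lfloor c_0\epsilon^{-2/(D+3)}\rfloor$ for a small constant $c_0$. We choose $\epsilon_0$ so that $g\ge1$. Then (10) exceeds $2\epsilon F(\beta)$. By Observation 1, every $\epsilon$-coreset has more than $N/2$ points.

With $G=\lfloor k^{1/(D+1)}\rfloor$ we have $N\asymp N^*$. If this $N$ exceeds $n$, decrease $G$ or $g$ by one repeatedly until $N\le n$. The conditions on $G$ and $g$ remain valid, and each decrease changes $N$ by a factor of at most $2^D$. So $N\asymp\min\{n,N^*\}$, which proves Theorem 13 for SVM.

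### 5.2 Logistic Regression

Represent the site $(y,z)$ by the data point $x=(y,z,1)$. For each test function $f$ there is a $\beta$ with $-\beta\cdot x=gf(y,z)$ and $\|\beta\|\lesssim gG^2$. The loss of $x$ is then $g\psi(f(y,z))$.

The regularization term, divided by $n$, is $O(gG^2/k)$ for the two norms and $O(g^2G^4/k)$ for the squared norm. It is therefore $O(gG^{-(D-1)})$ provided that
$$G^{D+1}\le k\ \text{ for the two norms},\qquad gG^{D+3}\le k\ \text{ for the squared norm}.$$
Under this condition, Lemma 15 again gives (10).

Choose $g$ as before, and let $G$ be the largest integer allowed. For the squared norm, the assumption $\epsilon\ge k^{-(d+2)/2}$ ensures that $G\ge1$. In both cases $N\asymp N^*$, and we decrease $G$ or $g$ as before if $N>n$. This completes the proof of Theorem 13. ∎

### 5.3 Other Summaries

**Corollary 16.** *In the setting of Theorem 13, suppose that $\min\{n,N^*\}$ exceeds a large constant. Any encoding of instances from which $F(\beta)$ can be recovered within a factor $1\pm\epsilon$ for all $\beta$ needs $\Omega(\min\{n,N^*\})$ bits in the worst case.*

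*Proof.* Choose subsets of the sites at random, always including one fixed site whose data point has the largest norm. By Chernoff bounds, there are $2^{\Omega(N)}$ such subsets that each have at least $N/4$ elements and pairwise differ in at least $N/8$ elements. Spread $n$ points as evenly as possible over each subset.

These instances share the same value of $R$, and their nonzero site weights lie in $[1/(2N),8/N]$. Let $F$ and $F'$ be the objectives of two of them. By Lemma 15 and the calculations above, there is a $\beta$ with
$$|F(\beta)-F'(\beta)|\gtrsim g^{-(D+3)/2}\big(F(\beta)+F'(\beta)\big).$$
For small enough $c_0$, the left side exceeds $\epsilon(F(\beta)+F'(\beta))$. So no two of these instances can have the same encoding. ∎
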